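# Lumping Categorical Covariates for Every Bounded Loss at Once, under a Relaxed Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare levels of a categorical covariate are often merged until every group holds at least $q$ of the $n$ samples. This is done before a model or loss is chosen, so the grouping ought to serve all of them. Maximising mutual information does not achieve this: on some three-class tables it loses accuracy of order $q/n$, while another grouping loses $O((q/n)^2)$ under every $[0,1]$-valued loss.

We show how to find a good grouping when levels may be merged freely and the threshold is relaxed to $(1-\eta)q$. Let $G$ be the increase in risk that threshold $q$ forces for the hardest $[0,1]$-valued loss, even when that loss is known in advance. For an outcome with $d+1$ classes, a deterministic polynomial-time algorithm finds one grouping that increases the risk of every such loss by $O(d^3\eta^{-1}\log^2 n)\,G$. Without the relaxation, the factor can be polynomial in $n$. For arbitrary outcomes, which may include other covariates, a factor $O(\eta^{-1}\delta^{-2}\log^2(2n/q))$ is attainable if a fraction $\delta$ of the data may stay in smaller groups. Both bounds hold for each joint distribution separately, and treat that distribution as given.

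## Contents

1. Introduction
2. Theoretical Background
3. The Agnostic Problem
4. Discrete Outcomes
5. General Outcomes
6. Conclusion

## 1 Introduction

A level with few observations cannot support a reliable parameter of its own. Koning [Kon26] therefore merges levels into lumps of at least $q$ samples, and selects the lumping that retains the most mutual information. A central motive for this criterion is that it should not commit the analyst to any particular model.

We study that aim directly. Each loss function assigns a cost to a lumping, namely the increase in the best attainable risk. The *deficiency* of a lumping is its largest cost over all $[0,1]$-valued losses. We compare it with the *tailored cost* $G$, for which the loss is announced first, the lumping is optimised for it, and only then is the worst loss taken. No lumping that meets the threshold has deficiency below $G$. Can a single lumping come close?

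Much of the algorithmic work on merging levels fixes the loss and bounds the number of groups. For logarithmic loss there are approximation algorithms [CM08; Bat+19] and sharp worst-case rates [KT17]. Comparison across all losses goes back to Blackwell [Bla53] and Le Cam [LeC64]. More recently, de Heide [Hei26] shows that preserving every Bayes risk exactly requires sufficiency, and Whitmeyer [Whi26] studies the maximal summaries with a limited number of bins.

The closest quantitative result we know is due to Györfi, Linder and Walk [GLW23]: losing $\Delta I$ nats gives deficiency at most $\sqrt{\Delta I/2}$. Lemma 3.4 shows that the information-optimal lumping really can have deficiency of order $\sqrt G$ or more. Robust optimisation [Che+17] instead supplies a *random* lumping with small expected cost for each fixed loss. That gives no protection against a loss chosen after the lumping has been seen.

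We prove two bounds that are linear in $G$. Both concern nominal variables whose levels may be merged freely, and both use the threshold $(1-\eta)q$.

- For an outcome with $d+1$ classes, theorem 4.1 computes in polynomial time a lumping with deficiency $O(d^3\eta^{-1}\log^2n)\,G$. Every lump meets the relaxed threshold.
- For an arbitrary outcome space, theorem 5.1 gives deficiency $O(\eta^{-1}\delta^{-2}\log^2(2n/q))\,G$, with at most a fraction $\delta$ of the data in smaller lumps. When the joint distribution is known, this covers models with continuous covariates, a setting left open in [Kon26, Sec. 4.2].

Section 2 collects the tools. Section 3 states the problem and shows that the threshold has to be relaxed. Sections 4 and 5 prove the two theorems, by independent methods.

## 2 Theoretical Background

### 2.1 Lumping

**Definition 2.1.** A *table* consists of a finite set $L$ of levels, weights $w_x>0$ summing to one, and a distribution $p_x$ on a measurable outcome space $\mathcal Y$ for each $x\in L$. We write $(X,Y)$ for a pair with this joint law. For nonempty $C\subseteq L$, put
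$$w(C)=\sum_{x\in C}w_x,\qquad p_C=\frac1{w(C)}\sum_{x\in C}w_xp_x .$$
The table *of a sample* consists of its empirical frequencies.

**Definition 2.2.** A *lumping* is a partition $L'$ of $L$, whose parts are *lumps*. For $0<\tau\le1$, it is *$\tau$-valid* if every lump has weight at least $\tau$.

The threshold constraint of [Kon26] corresponds to $\tau=q/n$.

### 2.2 Decision Theory

**Definition 2.3.** A *decision problem* is a finite nonempty set of measurable functions $u:\mathcal Y\to[0,1]$, called *actions*. Action $u$ has loss $1-u$. We identify the problem with its value function $\varphi(p)=\max_u\langle u,p\rangle$, where $\langle u,p\rangle=\int u\,dp$. The *regret* of $u$ at $p$ is $\varphi(p)-\langle u,p\rangle$.

**Definition 2.4.** The *cost* of a lumping for a convex function $\varphi$ is
$$J_\varphi(L')=\sum_{C\in L'}\sum_{x\in C}w_x\big(\varphi(p_x)-\varphi(p_C)\big).$$
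Its *deficiency* $D(L')$ is the supremum of $J_\varphi(L')$ over all decision problems.

This is Le Cam's deficiency with the law of $Y$ held fixed. Infinite action sets would give the same supremum, since only finitely many distributions $p_C$ occur. For a decision problem,
$$J_\varphi(L')=\sum_{C\in L'}\min_u\sum_{x\in C}w_x\big(\varphi(p_x)-\langle u,p_x\rangle\big).\tag{2.1}$$
Any choice of one action per lump therefore bounds the cost from above.

**Lemma 2.5.** *For the table of a sample, a decision problem attaining $D(L')$ can be found in polynomial time.*

*Proof.* Maximise $\sum_xw_x\langle u_x,p_x\rangle-\sum_Cw(C)v_C$ subject to $u_x\in[0,1]^{\mathcal Y}$ and $v_C\ge\langle u_x,p_C\rangle$ for all $x\in L$ and $C\in L'$. Any $\varphi$ gives a feasible point of this linear program with value $J_\varphi(L')$: take $u_x$ optimal at $p_x$ and $v_C=\varphi(p_C)$. Conversely, the actions $u_x$ of a feasible point form a problem whose cost is at least the value of that point. ∎

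### 2.3 Convexity and Information

Logarithms are natural, and $\|\cdot\|$ is the total variation norm, that is, half the $L^1$ norm. We use the chain rule, data processing, and Pinsker's inequality $\mathrm{KL}(p\,\|\,p')\ge2\|p-p'\|^2$ [CT91]. Constants in $O(\cdot)$ are absolute.

When $|\mathcal Y|=d+1\ge2$, let $\mathbb A=\{p\in\mathbb R^{\mathcal Y}:\sum_yp(y)=1\}$. This affine space has dimension $d$, and the probability simplex in it has diameter one. Every value function is convex and 1-Lipschitz on $\mathbb A$.

A *minorant* of a convex $f:\mathbb A\to\mathbb R$ is an affine function $\ell\le f$. Its regret at $p$ is $r_\ell(p)=f(p)-\ell(p)$. It *supports* $f$ at $p$ if this regret is zero. Minorants of a $\Lambda$-Lipschitz function are $\Lambda$-Lipschitz.

We also need the existence and basic properties of self-concordant barriers.

**Theorem 2.6** ([NN94, Thm. 2.5.1]; [Nes04, Thms. 4.1.5, 4.1.7, 4.2.4]). *Let $E\subseteq\mathbb R^{d+1}$ be closed and convex, with nonempty interior and containing no line. There is a convex $C^3$ function $F$ on its interior, tending to infinity at the boundary, with the following properties. Here $z$ is any interior point, $|v|_z^2=\langle\nabla^2F(z)v,v\rangle$, and $\nu=O(d)$ depends only on $d$.*

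1. *If $|v|_z\le1$, then $z+v\in E$.*
2. *For interior $z'$ and $a=|z'-z|_z$, we have $F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\ge a-\log(1+a)$.*
3. *For all $z'\in E$, we have $\langle\nabla F(z),z'-z\rangle\le\nu$.*

## 3 The Agnostic Problem

### 3.1 Problem Formalisation

**Definition 3.1.** The *tailored cost* of a table is
$$G_\tau=\sup_\varphi\ \min_{L'\ \tau\text{-valid}}J_\varphi(L'),$$
where $\varphi$ ranges over decision problems.

**Problem 3.2.** Given a table, a threshold $\tau$ and $0<\eta<1$, find a $(1-\eta)\tau$-valid lumping whose deficiency is at most a small multiple of $G_\tau$.

Every $\tau$-valid lumping has deficiency at least $G_\tau$. A solution therefore also competes with the best $\tau$-valid lumping.

**Lemma 3.3.** *Let $\mathcal Y$ be finite and let $\Theta:\mathbb A\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Some $\tau$-valid lumping satisfies $J_\Theta(L')\le2\Lambda G_\tau$.*

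*Proof.* Scale and shift so that $\Lambda=1$ and $0\le\Theta\le1$ on the simplex. At each point $p_C$, choose a supporting minorant $\langle u,\cdot\rangle$. Evaluating it at the vertices of the simplex gives $-1\le u\le1$. The actions $(u+1)/2$ form a decision problem whose value is $(\Theta+1)/2$ at every $p_C$. Apply definition 3.1 to this problem. ∎

### 3.2 Characterisation

We first show that maximising mutual information does not solve the problem.

**Lemma 3.4.** *For every even $M$ there is a three-class sample with the following property at $\tau=1/M$. The unique $\tau$-valid lumping of maximal mutual information loses $\tau/40$ in classification accuracy, whereas another $\tau$-valid lumping has deficiency at most $\tau^2/8$.*

*Proof.* Take levels $(g,\pm)$ for $0\le g<M$, each of weight $1/(2M)$, with
$$p_{g,\pm}=\Big(b_g\pm a,\ b_g\mp a,\ \frac g{8M}\Big),\qquad b_g=\frac12-\frac g{16M},\qquad a=\frac1{40M}.$$
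All entries are rational, so this is the table of a sample.

Per unit weight, a lump $C$ loses information equal to the average of $\mathrm{KL}(p_x\|p_C)$ over $x\in C$. For the twin pair $\{(g,+),(g,-)\}$, the $\chi^2$ divergence bounds this by $2a^2/b_g\le1/(350M^2)$.

In any other lump of at least two levels, two independent members have different $g$ with probability at least $4/9$. They are then at distance at least $1/(8M)$. By the Pinsker and triangle inequalities, the loss per unit weight is at least $\frac12\mathbb E\|p_x-p_{x'}\|^2\ge1/(288M^2)$. Pairing all twins is therefore uniquely optimal. It lowers the accuracy by exactly $a$.

Now instead pair $(g,s)$ with $(g+1,s)$ for even $g$. The levels of each sign lie on a line at spacing $1/(8M)$. Along that line, a value function is convex with slopes in $[-1,1]$. A pair costs at most $\frac1M\cdot\frac1{32M}$ times the increase in slope between its members. These increases total at most 2 on each line, so the cost is at most $1/(8M^2)$. ∎

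Next, the relaxation in problem 3.2 cannot be dropped.

**Lemma 3.5.** *For every $k\ge2$ there are a binary-outcome sample of size $n\le2k^5$ and a threshold $\tau$ such that $G_\tau\le2\tau/k^2$, while every $\tau$-valid lumping has deficiency at least $\tau/(4k)$.*

*Proof.* Define $\tau$ and $\omega=\tau/k^3$ by $(k+1)\tau-\omega=1$. Take $k+1$ large levels of weight $\tau-\omega$, with success probabilities $0,1/k,\dots,1$. Add $k$ small levels of weight $\omega$ and success probability zero. This is the table of $k/\omega\le2k^5$ samples.

A valid lumping has at most $k$ lumps, so two large levels share one. Let $\theta$ be the midpoint of their success probabilities. Charge $\theta$ for a false positive and $1-\theta$ for a false negative. Either prediction then has regret at least $1/(2k)$ at one of the two levels. The cost is at least $(\tau-\omega)/(2k)\ge\tau/(4k)$.

For a given $\varphi$, however, there are two neighbouring large levels between which the slope increases by at most $2/k$. Merging them costs at most $2\tau\cdot\frac1{4k}\cdot\frac2k=\tau/k^2$. Adding one small level to each of the resulting $k$ lumps makes the lumping valid. By (2.1), this adds at most $k\omega=\tau/k^2$. ∎

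## 4 Discrete Outcomes

**Theorem 4.1.** *Given $n\ge2$ samples with $d+1\ge2$ outcome classes, a threshold $\tau=q/n$ and a rational $0<\eta<1$, a deterministic polynomial-time algorithm finds a $(1-\eta)\tau$-valid lumping with*
$$D(L')=O\Big(\frac{d^3\log^2n}{\eta}\Big)\,G_\tau .$$

The algorithm maintains a convex function $f$ and lumps levels that $f$ can hardly tell apart. It then adds to $f$ a small multiple of the worst decision problem for that lumping. Whenever a level suffers regret, its set of nearly optimal slopes grows in volume. This volume is bounded, so some round must produce a good lumping.

Call $f:\mathbb A\to\mathbb R$ *admissible* if it is convex, 2-Lipschitz, and not affine on any line. Its epigraph then contains no line.

### 4.1 A Distance Between Levels

**Definition 4.2.** For convex Lipschitz $f$ and $\varepsilon>0$, let
$$\rho^f_\varepsilon(p,p')=\sup_\ell\left|\log\frac{\varepsilon+r_\ell(p)}{\varepsilon+r_\ell(p')}\right|,$$
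where $\ell$ ranges over the minorants of $f$.

This pseudometric is a form of Thompson's metric [Tho63] on the epigraph of $f$.

**Lemma 4.3.** *If $g$ is convex and Lipschitz, then $\rho^{f+g}_\varepsilon\ge\rho^f_\varepsilon$.*

*Proof.* Add to $\ell$ a minorant supporting $g$ at $p'$. The regret at $p'$ is unchanged, and the regret at $p$ does not decrease. The same argument applies with $p$ and $p'$ exchanged. ∎

A lump can be cheap for $f$ and still be wide in this distance. The next lemma provides another function whose cost does control the distance.

**Lemma 4.4.** *For admissible $f$ and $\varepsilon>0$, there is a convex 2-Lipschitz function $\Psi$ with the following property. For every lumping $L'$ there are numbers $b_x\ge0$ such that*
$$\sum_xw_xb_x\le\frac\nu\varepsilon J_\Psi(L'),$$
*and, for every $0<\sigma\le1$, any two levels of one lump with $b_x,b_y\le\sigma^2/75$ satisfy $\rho^f_\varepsilon(p_x,p_y)\le\sigma$.*

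*Proof.* Apply theorem 2.6 to the epigraph $E$ of $f$, and set
$$\Psi(p)=\min_{t>f(p)}\Big(t+\frac\varepsilon\nu F(p,t)\Big).$$
Property 3 with $z'=(p,f(p))$ gives $\partial_tF\ge-\nu/(t-f(p))$. The minimum is therefore attained at a height $t-f(p)\in(0,\varepsilon]$. As a partial minimum of a convex function, $\Psi$ is convex.

A ray in direction $(v,2\|v\|)$ that starts in $E$ stays in $E$. By property 3, $F$ cannot increase along it. Hence $\Psi(p+v)\le\Psi(p)+2\|v\|$.

Let $z_x=(p_x,f(p_x)+h_x)$ attain the minimum for $p_x$. Fix a lump $C$, and let $\bar z$ be the weighted mean of its points $z_x$. Put
$$b_x=F(z_x)-F(\bar z)-\langle\nabla F(\bar z),z_x-\bar z\rangle .$$
The point $\bar z$ is a candidate in the definition of $\Psi(p_C)$, so
$$\sum_{x\in C}w_x\big(\Psi(p_x)-\Psi(p_C)\big)\ge\frac\varepsilon\nu\sum_{x\in C}w_xb_x .$$
Summing over the lumps proves the first claim.

For the second, put $\theta=\sigma/5$. We have $\theta-\log(1+\theta)\ge\theta^2/3=\sigma^2/75$, so property 2 gives $|z_x-\bar z|_{\bar z}\le\theta$. By property 1, both points $\bar z\pm(z_x-\bar z)/\theta$ lie in $E$.

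For each minorant $\ell$, the affine function $(p,t)\mapsto t-\ell(p)$ is nonnegative on $E$. Its value at $z_x$ is thus between $1-\theta$ and $1+\theta$ times its value at $\bar z$. The same holds at $z_y$. With $\kappa=(1+\theta)/(1-\theta)$, we obtain
$$h_x+r_\ell(p_x)\le\kappa\big(h_y+r_\ell(p_y)\big),$$
and likewise with $x$ and $y$ exchanged. In the exchanged inequality, a minorant supporting $f$ at $p_x$ gives $h_y\le\kappa h_x$. Therefore
$$\varepsilon+r_\ell(p_x)\le\varepsilon+(\kappa^2-1)h_x+\kappa r_\ell(p_y)\le\kappa^2\big(\varepsilon+r_\ell(p_y)\big).$$
By symmetry, $\rho^f_\varepsilon(p_x,p_y)\le2\log\kappa\le5\theta=\sigma$. ∎

### 4.2 Greedy Lumping

An isolated level must accept a coarser resolution than a level with many neighbours, so we use several values of $\varepsilon$. Fix an integer $N\ge1$, and put
$$\varepsilon_i=8^{-i}\quad(0\le i\le N),\qquad R=\frac12\log\Big(1+\frac1{24d}\Big)\ge\frac1{50d}.$$
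For admissible $f$, define pseudometrics on $L$ by
$$\rho_0=0,\qquad\rho_i(x,y)=\max_{1\le k\le i}2^{i-k}\rho^f_{\varepsilon_k}(p_x,p_y).$$
They satisfy $\rho_i\le\rho_{i+1}/2$.

**Definition 4.5.** Let $B_i(x)=\{y:\rho_i(x,y)\le R\}$. The *depth* $i(x)$ is the largest $i\le N$ with $w(B_i(x))\ge(1-\eta)\tau$.

The depth exists because $B_0(x)=L$. Algorithm 4.1 adapts the greedy rule of Mettu and Plaxton [MP03]. Relaxing a lower bound on group size is familiar from facility location [KM00].

**Algorithm 4.1** Greedy Lumping

```
procedure GREEDY(f)
    for x in L, in order of non-increasing depth do
        if an existing centre c has ρ_{i(x)}(x, c) ≤ 2R then
            c(x) ← c
        else
            make x a centre and set c(x) ← x
    for each centre c and each y in B_{i(c)}(c) do
        c(y) ← c
    return the partition of L by the value of c(·)
```

**Lemma 4.6.** *The output is $(1-\eta)\tau$-valid, and $\rho_{i(x)}(x,c(x))\le2R$ for every $x$.*

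*Proof.* Suppose a centre $c'$ precedes a centre $c$. Then $i(c')\ge i(c)$ and $\rho_{i(c)}(c,c')>2R$. The balls in the second loop are therefore disjoint. Each lump contains the ball of its centre, which proves validity.

The distance bound holds after the first loop. It survives the second provided that every $y\in B_{i(c)}(c)$ has $i(y)\le i(c)$. Suppose instead that $i(y)>i(c)$. Then $y$ was visited before $c$, and received a centre $c'$ with $\rho_{i(y)}(y,c')\le2R$. Hence $\rho_{i(c)}(y,c')\le R$ and $\rho_{i(c)}(c,c')\le2R$. This would have prevented $c$ from becoming a centre. ∎

**Lemma 4.7.** *For every admissible $f$,*
$$\sum_xw_x\varepsilon_{i(x)}\le\varepsilon_N+\frac{4800\,\nu N}{\eta R^2}\,G_\tau .$$

*Proof.* Fix $1\le i\le N$, and let $\Psi_k$ be the function from lemma 4.4 for $\varepsilon_k$. The convex function
$$\Theta=\sum_{k=1}^i4^{i-k}\frac\nu{\varepsilon_k}\Psi_k$$
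is $4\nu8^i$-Lipschitz. Lemma 3.3 gives a $\tau$-valid lumping with $J_\Theta\le8\nu8^iG_\tau$.

Let $b_{x,k}$ be the numbers supplied by lemma 4.4 for this lumping and $\Psi_k$. Call $x$ *far* if $\sum_k4^{i-k}b_{x,k}>R^2/75$. By Markov's inequality, the far levels weigh at most $600\nu8^iG_\tau/R^2$. Two levels of one lump that are not far satisfy $\rho_i\le R$, by lemma 4.4 with $\sigma=2^{k-i}R$ for each $k$.

If the far levels make up at most a fraction $\eta$ of a lump's weight, all its other levels have depth at least $i$. Otherwise, the whole lump weighs at most $1/\eta$ times its far part. Thus
$$w\{x:i(x)<i\}\le\frac{600\,\nu\,8^iG_\tau}{\eta R^2}.$$
Multiply by $\varepsilon_{i-1}$ and sum over $i$. The levels of depth $N$ contribute at most $\varepsilon_N$. ∎

### 4.3 The Full Algorithm

Let $S^f_\varepsilon(p)$ be the set of slopes of those minorants of $f$ whose regret at $p$ is at most $\varepsilon$. It is a compact convex subset of a $d$-dimensional space. Mixing minorants with one that supports $f$ at $p$ shows that
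$$S^f_{\lambda\varepsilon}(p)\text{ contains a translate of }\lambda S^f_\varepsilon(p)\qquad(0<\lambda\le1).\tag{4.1}$$
For convex $g$, adding a minorant that supports $g$ at $p$ shows that $S^{f+g}_\varepsilon(p)$ contains a translate of $S^f_\varepsilon(p)$.

We use the volume of this set as a potential, in the spirit of the ellipsoid method and of eluder arguments [RV13].

**Lemma 4.8.** *Let $f$ and $g$ be convex and Lipschitz, and suppose $\rho^f_\varepsilon(p,p')\le2R$. Let $\ell'$ support $g$ at $p'$, and put $s=g(p)-\ell'(p)$. If $s\le\varepsilon/(6d)$, then*
$$\operatorname{vol}S^{f+g}_\varepsilon(p)\ge e^{ds/\varepsilon}\operatorname{vol}S^f_\varepsilon(p).$$

*Proof.* We may assume $s>0$. Write $S=S^f_\varepsilon(p)$ and $v=p'-p$. If a minorant $\ell$ of $f$ has $r_\ell(p)\le\varepsilon$, then
$$|r_\ell(p')-r_\ell(p)|\le\frac{\varepsilon+r_\ell(p)}{24d}\le\frac\varepsilon{12d}.$$
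The difference on the left equals $f(p')-f(p)-\langle\nabla\ell,v\rangle$. So $\langle\cdot,v\rangle$ varies by at most $\varepsilon/(6d)$ on $S$.

Let $\ell''$ support $g$ at $p$, and let $I$ be the segment from $\nabla\ell''$ to $\nabla\ell'$. Then
$$\langle\nabla\ell'-\nabla\ell'',v\rangle=\big(g(p')-\ell''(p')\big)+s\ge s .$$
Every mixture of $\ell'$ and $\ell''$ has regret at most $s$ at $p$. By (4.1), $S^{f+g}_\varepsilon(p)$ contains a translate of $\lambda S+I$, where $\lambda=1-s/\varepsilon$.

Put $a=ds/\varepsilon\le1/6$. A chord of $\lambda S$ parallel to $I$ has length at most $|I|/(6a)$, and adding $I$ lengthens it by $|I|$. Fubini's theorem gives
$$\operatorname{vol}(\lambda S+I)\ge\lambda^d(1+6a)\operatorname{vol}S\ge e^{-2a}e^{3a}\operatorname{vol}S.\qquad∎$$

**Algorithm 4.2** Agnostic Lumping

```
procedure LUMPAGNOSTIC(N)
    T ← 6d · 8^N
    f_0(p) ← ‖p − o‖, where o is the uniform distribution
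    for t ← 0 to T − 1 do
        L_t ← GREEDY(f_t)
        φ_t ← a decision problem attaining D(L_t)      ▷ lemma 2.5
        f_{t+1} ← f_t + φ_t / T
    return the L_t of least deficiency
```

Every $f_t$ is admissible, because $f_0$ is affine on no line and $f_t-f_0$ is convex and 1-Lipschitz.

**Lemma 4.9.** *The output of algorithm 4.2 satisfies*
$$D(L')\le\frac87\log(4\cdot8^N)\Big(8^{-N}+\frac{4800\,\nu N}{\eta R^2}\,G_\tau\Big).$$

*Proof.* Let $i_t(x)$ be the depth of $x$ for $f_t$. By lemma 4.3, it is non-increasing in $t$.

In round $t$, give each lump an action of $\varphi_t$ that is optimal at its centre. Let $s_{t,x}\in[0,1]$ be the resulting regret at $p_x$. By (2.1),
$$D(L_t)\le\sum_xw_xs_{t,x}.$$

Fix $x$ and $1\le i\le N$. The volume of $S^{f_t}_{\varepsilon_i}(p_x)$ never decreases with $t$. In a round with $i_t(x)=i$, lemma 4.6 allows us to apply lemma 4.8 with $g=\varphi_t/T$, since $s_{t,x}/T\le\varepsilon_i/(6d)$. In that round the logarithm of the volume grows by at least $ds_{t,x}/(T\varepsilon_i)$.

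Let $U$ be the unit ball of the dual norm. For $u\in U$, the minorant $\langle u,\cdot-o\rangle$ of $f_0$ has regret at most 2 on the simplex. By (4.1), our set initially contains a translate of $(\varepsilon_i/2)U$. It always lies in $2U$. The logarithm of its volume can thus grow by at most $d\log(4/\varepsilon_i)$ in total, and so
$$\frac1T\sum_{t:\,i_t(x)=i}s_{t,x}\le\varepsilon_i\log(4\cdot8^N).$$
For $i=0$ this inequality is trivial. Only depths $i\ge i_T(x)$ occur, so summing over $i$ and $x$ gives
$$\frac1T\sum_tD(L_t)\le\frac87\log(4\cdot8^N)\sum_xw_x\varepsilon_{i_T(x)}.$$
Apply lemma 4.7 to $f_T$. ∎

*Proof of theorem 4.1.* First merge all levels with identical $p_x$. If this lumping is $\tau$-valid, return it, since its deficiency is zero.

Otherwise, every $\tau$-valid lumping joins two levels with different distributions. These differ by at least $n^{-2}$ in some coordinate, and both levels weigh at least $1/n$. Consider the actions
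$$u(y)=\tfrac12\big(1+2p_C(y)-|p_C|_2^2\big),\qquad\emptyset\ne C\subseteq L.$$
Their value function equals $(1+|p|_2^2)/2$ at every $p=p_C$. It follows that $G_\tau\ge1/(4n^5)$.

Run algorithm 4.2 with $N=\lceil\log_8(4n^5)\rceil$, so that $8^{-N}\le G_\tau$. Since $\nu/R^2=O(d^3)$, lemmas 4.6 and 4.9 give the stated guarantee.

There are $O(dn^5)$ rounds. The linear program for $\varphi_t$ depends only on the table and on $L_t$, so its solution has polynomial bit length. Each $f_t$ is a sum of polynomially many maxima of affine functions. By linear programming duality, each minorant of $f_t$ is a sum of mixtures of these functions, minus a nonnegative constant. The constant only moves the ratio in definition 4.2 towards one. Hence $\exp\rho^{f_t}_\varepsilon(p_x,p_y)$ is a rational number computable by linear-fractional programming. The comparisons in algorithm 4.1 raise such numbers to powers at most $2^N$, which is polynomial in $n$, so they can be made exactly. ∎

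**Remark 4.10.** Theorem 4.1 also holds for the hierarchical variables of [Kon26], where lumps must stay within prescribed components, each of weight at least $\tau$. Restrict definition 3.1 and the preliminary merge accordingly, and set every $\rho_i$ to infinity between components. The proof is unchanged.

## 5 General Outcomes

The volume argument needs a finite dimension. We now remove this dependence, at the price of exempting some levels from the threshold.

**Theorem 5.1.** *For every table on any measurable outcome space, every $0<\tau\le1$ and all $0<\eta,\delta<1$, there is a lumping with*
$$D(L')=O\Big(\frac{\log^2(2/\tau)}{\eta\delta^2}\Big)\,G_\tau$$
*in which the lumps of weight below $(1-\eta)\tau$ weigh at most $\delta$ in total. For the table of a sample and rational parameters, it can be found in time polynomial in the input size, $1/\eta$ and $1/\delta$.*

### 5.1 A Markov Chain on the Levels

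We start with a version of Le Cam's randomisation criterion [LeC64] that keeps track of the threshold.

**Lemma 5.2.** *There is a stochastic matrix $K$ on $L$ such that:*

1. *$wK=w$;*
2. *$K(x,a)\le w_a/\tau$ for all $x,a\in L$;*
3. *if $X_1$ is drawn from $K(X,\cdot)$ with fresh randomness, the laws of $(X,Y)$ and $(X_1,Y)$ are within $2G_\tau$ in total variation.*

*Proof.* Call $\pi:L\to L$ a *rule* if it is constant on the lumps of some $\tau$-valid lumping. A measurable $u:L\times\mathcal Y\to[0,1]$ defines a decision problem with actions $u(a,\cdot)$. By definition 3.1, some rule satisfies
$$\mathbb Eu(X,Y)-\mathbb Eu(\pi(X),Y)\le G_\tau .$$
There are finitely many rules, and the left side is linear in $u$. The minimax theorem gives a random rule that satisfies the inequality on average for every $u$. Its transition matrix $K_0$ thus has property 3 with bound $G_\tau$.

Every nonempty fibre of a rule weighs at least $\tau$, so $K_0(x,a)\le(wK_0)_a/\tau$. Moreover $\|wK_0-w\|\le G_\tau$. An optimal coupling gives a stochastic matrix $K_1$ that carries $wK_0$ to $w$ and changes the level with probability at most $G_\tau$. Take $K=K_0K_1$. ∎

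Let $X=X_0,X_1,\dots$ be the stationary chain with matrix $K$. By data processing and the triangle inequality, the laws of $(X_0,Y)$ and $(X_t,Y)$ are within $2tG_\tau$. For any decision problem, choose $u_a$ optimal at $p_a$ and let $r(x,a)\ge0$ be its regret at $p_x$. Then
$$\sum_{x,a}w_xK^t(x,a)\,r(x,a)=\mathbb Eu_{X_0}(Y)-\mathbb Eu_{X_t}(Y)\le2tG_\tau.\tag{5.1}$$

It therefore suffices to find lumps on which the rows of a power of $K$ share a common component. We find them by the entropy method for random walks [KV83; Ben+15], applied at two time scales.

Put $h=\log(2/\tau)$ and $I_t=I(X_0;X_t)$. The sequence $I_t$ is non-increasing, and $I_1\le h$ by property 2. The chain rule and stationarity give
$$I(X_t;X_{t+s}\mid X_0)=I_s-I_{t+s}.\tag{5.2}$$

### 5.2 Constructing the Lumps

Set $N_1=\lceil256h/(\eta\delta)\rceil$ and $N_2=\lceil64h/\delta\rceil$. By telescoping, we can choose $t\in\{2,\dots,N_1+1\}$, and then $s\in\{t,2t,\dots,N_2t\}$, such that
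$$I_{t-1}-I_t\le h/N_1,\qquad I_s-I_{s+t}\le h/N_2 .$$
Define $\rho(x,y)=\|K^t(x,\cdot)-K^t(y,\cdot)\|$. Call $x$ *dense* if $w\{y:\rho(x,y)\le1/8\}\ge(1-\eta)\tau$.

**Lemma 5.3.** *The levels that are not dense weigh at most $\delta/2$.*

*Proof.* By (5.2),
$$\mathbb E\,\mathrm{KL}\big(K^{t-1}(X_1,\cdot)\,\big\|\,K^t(X_0,\cdot)\big)=I_{t-1}-I_t .$$
Call a pair $(x,a)$ *far* if $\|K^{t-1}(a,\cdot)-K^t(x,\cdot)\|>1/16$. By the Pinsker and Markov inequalities, $(X_0,X_1)$ is far with probability at most $128h/N_1\le\eta\delta/2$.

Let $\gamma_a$ be this probability conditional on $X_1=a$. Property 2 gives $\mathbb P(X_0=x\mid X_1=a)\le w_x/\tau$. If $\gamma_a\le\eta$, the levels $x$ for which $(x,a)$ is not far therefore weigh at least $(1-\eta)\tau$. They lie within $1/8$ of one another, so all are dense.

Given $X_1=a$, the level $X_0$ thus fails to be dense with probability at most $\gamma_a/\eta$. This bound holds trivially when $\gamma_a>\eta$. Average over $a$. ∎

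Many distributions can be close in total variation without having any common component. The second time scale produces one. Call $c$ *stable* if there is a distribution $\alpha_c$ on $L$ such that
$$\alpha_c\le4K^{t+s}(x,\cdot)\quad\text{for every }x\text{ with }\rho(x,c)\le1/4.\tag{5.3}$$

**Lemma 5.4.** *The levels that are not stable weigh at most $\delta/2$.*

*Proof.* By (5.2) and Markov's inequality, we have $I(X_t;X_{t+s}\mid X_0=c)\le1/32$ outside a set of weight $32h/N_2\le\delta/2$. We show that every such $c$ is stable.

Put $\mu=K^t(c,\cdot)$ and $\beta=K^{t+s}(c,\cdot)$. For $\beta(a)>0$, let $\psi_a(z)=K^s(z,a)/\beta(a)$. Then $\psi_a\mu$ is the law of $X_t$ given $X_0=c$ and $X_{t+s}=a$. Pinsker's inequality yields
$$\sum_a\beta(a)\|\psi_a\mu-\mu\|^2\le1/64 .$$
Hence the set $A$ of those $a$ with $\|\psi_a\mu-\mu\|\le1/4$ has $\beta(A)\ge1/2$.

For $a\in A$ we have $\sum_z\mu(z)\min\{1,\psi_a(z)\}\ge3/4$. If $\rho(x,c)\le1/4$, it follows that
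$$\frac{K^{t+s}(x,a)}{\beta(a)}=\sum_zK^t(x,z)\psi_a(z)\ge\sum_zK^t(x,z)\min\{1,\psi_a(z)\}\ge\frac12 .$$
So $\alpha_c=\beta(\cdot\mid A)$ satisfies (5.3). ∎

*Proof of theorem 5.1.* Among the levels that are both dense and stable, choose a maximal set of centres with pairwise distances greater than $1/4$. Assign each level within $1/4$ of a centre to its nearest centre. Leave all other levels as singletons.

The lump of a centre contains its ball of radius $1/8$, and so weighs at least $(1-\eta)\tau$. By maximality, every dense and stable level is assigned. Lemmas 5.3 and 5.4 show that the remaining singletons weigh at most $\delta$.

Now take any decision problem. Singletons cost nothing. In the lump with centre $c$, play $u_a$ with $a$ drawn from $\alpha_c$. Regrets are nonnegative, so (2.1), (5.3) and (5.1) give
$$J_\varphi(L')\le4\sum_{x,a}w_xK^{t+s}(x,a)\,r(x,a)\le8(t+s)G_\tau\le8(N_1+1)(N_2+1)\,G_\tau .$$

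For a sample, a matrix satisfying lemma 5.2 is found by a linear program: minimise the distance in property 3 subject to properties 1 and 2. Density can be tested exactly. So can stability, which is equivalent to
$$\sum_a\ \min_{x:\,\rho(x,c)\le1/4}K^{t+s}(x,a)\ge\frac14 .$$
Try the $N_1N_2$ pairs $(t,s)$ until the dense and stable levels weigh at least $1-\delta$. ∎

### 5.3 Context

Let $Z$ be a response, and let $W$ collect the other covariates, of any type. Form the table with outcome $Y=(W,Z)$. Consider any model that predicts $m(\theta_X,W)$, with a freely chosen parameter $\theta_x$ for each level. Dummy-coded regressions, including those with interactions, have this form.

**Corollary 5.5.** *Let $L'$ be the lumping from theorem 5.1 for this table. For every such measurable model, every $[0,1]$-valued loss and every choice of parameters, there are parameters constant on each lump whose risk is larger by at most $O(\eta^{-1}\delta^{-2}\log^2(2/\tau))\,G_\tau$.*

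*Proof.* Take the actions $u_x(W,Z)=1-\operatorname{loss}(m(\theta_x,W),Z)$. The original risk is at least $1-\sum_xw_x\varphi(p_x)$. Giving each lump the best of the existing parameters yields risk $1-\sum_Cw(C)\varphi(p_C)$. The increase is at most $D(L')$. ∎

**Remark 5.6.** This is a statement about a given joint distribution. With continuous covariates, the empirical laws of different levels usually have disjoint supports, which can make $G_\tau$ large. The corollary is then informative for a population or smoothed distribution. We do not address its estimation.

## 6 Conclusion

Once the size threshold is slightly relaxed, a nominal covariate can be lumped for all bounded losses at nearly the cost that the hardest single loss already forces. For a fixed number of classes and a fixed relaxation, the factor is $O(\log^2n)$, every lump is large, and the algorithm runs in polynomial time. For arbitrary outcomes, the factor is $O(\log^2(2/\tau))$ if a fixed small fraction of the data is also exempted. Maximising mutual information can be worse by a polynomial factor, and so can insisting on the exact threshold.

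We do not know whether the dependence on $d$ can be removed without exempting any level, or whether the logarithms are necessary. Ordinal variables and general preference graphs are not covered. The running time of algorithm 4.2, although polynomial, is far from practical.
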